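# The price of smooth calibration without post-processing under a margin with label noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a margin assumption, boosting reaches a small misclassification rate and a small smooth calibration error (CE) at once, with a model of polynomial size and no post-processing. However, that assumption makes the labels deterministic. We ask what the same guarantee costs when each label is flipped with an arbitrarily small fixed probability. We show that the margin $\gamma$ then moves into the exponent, whichever algorithm is used. For data separated by decision stumps and precision $\epsilon\le\gamma$, the tree depth that is necessary and sufficient is $\Theta(\gamma^{-1/2}\log(1/\epsilon))$, and the number of leaves is $(1/\epsilon)^{\tilde\Theta(1/\sqrt\gamma)}$. Even at a fixed precision, $\exp(\Omega(\gamma^{-1/7}))$ leaves are needed. For dot-product kernels and $\epsilon\le\gamma$, the RKHS norm must be $(1/\epsilon)^{\Omega(1/\gamma)}$, which is tight for the Laplace kernel. In contrast, polynomially many stumps suffice if the logit may be clipped afterwards.

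## 1 Introduction

A probabilistic classifier should be accurate, and it should be *calibrated*: its predicted probabilities should match the observed label frequencies. Calibration is often repaired after training by post-processing. Futami and Nitanda [1] studied when this step can be omitted. Under a margin $\gamma$, they obtained precision $\epsilon$ for both the misclassification rate and the smooth CE from $O(\gamma^{-2}\epsilon^{-2})$ iterations of gradient boosting trees (GBTs) or kernel boosting.

Under a margin, however, every conditional probability is 0 or 1, so a separator becomes calibrated when it is scaled up. The simplest setting with uncertainty to report keeps the margin and flips each label with probability $\eta>0$. Accuracy alone is still cheap, because the separator remains Bayes optimal. Calibration alone is cheap, because a constant predictor achieves it. Both together are cheap after post-processing. This leaves one question: *how large must a boosted model be to be accurate and calibrated by itself?*

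Our answer depends only on the form of the model, so it covers every loss, stepsize, stopping rule and sample size. We first show that the two requirements force the logit close to three values with high probability (Section 3). We then study three cases.

- **Trees at high precision** (Section 4.1). For $\epsilon\le\gamma$, the optimal depth is $\Theta(\gamma^{-1/2}\log(1/\epsilon))$. The logarithm of the optimal size has the same order, up to a factor $\log(1/\gamma)$.
- **Trees at fixed precision** (Section 4.2). The depth and the logarithm of the size remain polynomial in $1/\gamma$.
- **Kernel models** (Section 4.3). For $\epsilon\le\gamma$, the logarithm of the norm is $\Omega(\gamma^{-1}\log(1/\epsilon))$, and this is tight. The square-root saving available to trees is lost.

In summary, the polynomial guarantees for GBTs and kernel boosting do not extend to any positive noise rate, and no change to the training procedure restores them.

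## 2 Preliminaries

### 2.1 Problem setting of noisy binary classification

Let $\sigma(z)=1/(1+e^{-z})$. Fix $\eta\in(0,1/2)$ and put $K=\log\frac{1-\eta}{\eta}$. We consider distributions $\mathcal D$ on $\mathbb R^d\times\{0,1\}$ with a *clean label* $s(x)\in\{\pm1\}$, meaning that
$$f^*(x):=\Pr(Y=1\mid X=x)=\sigma(Ks(x))\in\{\eta,1-\eta\}.$$
The Bayes error is $\eta$.

An *ensemble* is a finite sum of axis-aligned regression trees with arbitrary real leaf values. Its *depth* is the largest depth of a tree, and its *size* is the total number of leaves. A *stump* is a $\{\pm1\}$-valued tree of depth at most one.

**Assumption 1.** Some convex combination $\phi$ of stumps satisfies $s(X)\phi(X)\ge\gamma$ almost surely.

On a finite sample, the minimax theorem identifies this with the margin assumption for GBTs in [1], applied to stumps and the clean labels.

Throughout, $L=\log(1/\epsilon)$, and $c,C$ denote positive universal constants. We write $\mu_t$ for the product measure on $\{\pm1\}^d$ whose coordinates have mean $t$. Polynomials on the cube are taken to be multilinear.

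### 2.2 Calibration metric and the joint guarantee

The smooth CE [2, 3] of a predictor $f$ is
$$\mathrm{smCE}(f,\mathcal D)=\sup_h\ \mathbb E[h(f(X))(Y-f(X))],$$
where $h:[0,1]\to[-1,1]$ ranges over 1-Lipschitz functions.

**Definition 1.** A logit function $g$ is *$\epsilon$-reliable* if
$$\mathrm{smCE}(\sigma\circ g,\mathcal D)\le\epsilon\qquad\text{and}\qquad\Pr[(2Y-1)g(X)\le0]\le\eta+\epsilon.$$

Let $m^*(\gamma,\epsilon)$ and $N^*(\gamma,\epsilon)$ be the least depth and the least size of an $\epsilon$-reliable ensemble, in the worst case over $d$ and over $\mathcal D$ satisfying Assumption 1.

Since $\mathrm{smCE}(f,\mathcal D)\le\mathbb E|f-f^*|$, a sufficient condition for reliability is
$$\Pr\big[\,sg>0\ \text{ and }\ |\sigma(g)-f^*|\le\epsilon/2\,\big]\ge1-\epsilon/2.\tag{1}$$

This gives the baseline for our results. By sampling from $\phi$ and using Hoeffding's inequality, some average $b$ of $O(\gamma^{-2}L)$ stumps satisfies $sb\ge\gamma/2$ with probability $1-\epsilon/2$. Clipping $2Kb/\gamma$ to $[-K,K]$ yields (1). Thus one 1-Lipschitz post-processing step makes a small ensemble of depth one reliable.

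## 3 Structure of reliable logit functions

Reliability does not force $\sigma(g)$ to approximate $f^*$. If the classes are balanced, a tiny multiple of $\phi$ is Bayes optimal and nearly calibrated. Our first lemma shows that predicting about $1/2$ is the only alternative to predicting $f^*$, and that class imbalance limits its use. The proofs for this section are in Appendix A.

Given $g$ and $\epsilon$, define
$$q=\frac{g(g+K)}{2K^2},\qquad\delta=\epsilon^{1/8}.\tag{2}$$
The values $-K,0,K$ of $g$ correspond to the values $0,0,1$ of $q$. Call $x$ *regular* if $|q(x)|\le\delta$, or if $s(x)=1$ and $|q(x)-1|\le\delta$.

**Lemma 1.** If $\epsilon$ is small enough in terms of $\eta$ and $g$ is $\epsilon$-reliable, then

(a) $\Pr[X\text{ is not regular}]\le\epsilon^{2/3}$;

(b) $\Pr[s(X)=1,\ |q(X)-1|>\delta]\le\Pr[s(X)=-1]+\epsilon^{1/3}$.

The lemma does not bound $g$ on the irregular set. This is the main difficulty, because an average of $g$ can be dominated by that set.

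The next lemma reduces both depth and size to polynomial degree.

**Lemma 2.** On $\{\pm1\}^d$, an ensemble of depth $m$ is a polynomial of degree at most $m$. Suppose that the law of $X$ is at most $\Lambda$ times a mixture of measures $\mu_t$ with $|t|\le1/2$. If an $\epsilon$-reliable ensemble of size $N$ exists, then so does a $2\epsilon$-reliable polynomial of degree at most $4\log(2\Lambda N/\epsilon)$.

## 4 Model complexity required by the joint guarantee

### 4.1 Case study I: Tree ensembles at high precision

**Theorem 1.** For every $\eta\in(0,1/2)$ there is $\gamma_0>0$ such that, for $0<\epsilon\le\gamma\le\gamma_0$,
$$\frac{cL}{\sqrt\gamma}\le m^*(\gamma,\epsilon)\le\frac{CL}{\sqrt\gamma},\qquad\quad\frac{cL}{\sqrt\gamma}\le\log N^*(\gamma,\epsilon)\le\frac{CL}{\sqrt\gamma}\log\frac1\gamma.$$
The upper bounds hold for all $\epsilon,\gamma\le\gamma_0$. The lower bounds hold already in dimension $O(L/\gamma)$.

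*Proof outline.* For the upper bound, a probabilistic polynomial decides all points outside a window of width $\sqrt\gamma$ around the boundary. An approximation of the sign function decides the rest. For the lower bound, we turn a reliable logit into a nonnegative polynomial that is large on half of the middle layer of the cube and tiny on almost all points of the other layers. A trace inequality then bounds its degree. See Appendix B. ∎

The constants $c,C$ do not depend on $\eta$. Every GBT iterate started from a constant is an ensemble, and so is every average of iterates. Hence GBT with depth below $cL/\sqrt\gamma$ never becomes reliable on the hard distribution. With $J$ leaves per tree and any depth, it needs at least $(1/\epsilon)^{c/\sqrt\gamma}/J$ iterations.

### 4.2 Case study II: Tree ensembles at fixed precision

One might hope that the cost disappears when the precision is moderate. It does not.

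**Theorem 2.** For every $\eta\in(0,1/2)$ there are $\epsilon_1,\gamma_1>0$ such that, for all $\gamma\le\gamma_1$,
$$m^*(\gamma,\epsilon_1)\ge\gamma^{-1/7},\qquad N^*(\gamma,\epsilon_1)\ge\exp\big(\gamma^{-1/7}/5\big).$$

The usual error reduction does not derive this from Theorem 1. A polynomial that computes a majority vote tolerates a few wild inputs when the others are exactly right, but not when they are only approximately right.

*Proof outline.* We prove a restriction lemma: if a polynomial is small with high probability, so is its average over a sufficiently sparse random set of coordinates. No moment assumption is needed. This yields a univariate polynomial that jumps at the origin and is controlled at most scales. An estimate of Beurling bounds its degree. See Appendix C. ∎

### 4.3 Case study III: Kernel boosting

Let $\mathsf k(x,x')=\sum_{j\ge0}a_j(x\cdot x')^j$ on the unit sphere, where $a_j\ge0$ and $\sum_ja_j=1$, and let $\mathcal H$ be its RKHS. The Gaussian and Laplace kernels with fixed bandwidth have this form.

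**Assumption 2.** $X$ lies on the unit sphere, and some $\phi(x)=\theta\cdot x+b$ with $\|\theta\|^2+b^2\le1$ satisfies $s(X)\phi(X)\ge\gamma$ almost surely.

If $a_0,a_1>0$, then $\|\phi\|_{\mathcal H}\le\min(a_0,a_1)^{-1/2}$, so the clean labels have RKHS margin $\Omega(\gamma)$ as in [1]. Let $R^*(\gamma,\epsilon)$ be the least norm of an $\epsilon$-reliable $g\in\mathcal H$, in the worst case over the dimension and over $\mathcal D$ satisfying Assumption 2.

**Theorem 3.** For every $\eta\in(0,1/2)$ and all sufficiently small $\gamma$ and $\epsilon$,
$$\log R^*(\gamma,\epsilon)\ge c\,\gamma^{-1+\sqrt\epsilon}\,L.$$
If $a_j\ge A^{-j-1}$ for some $A>1$ and all $j$, then $\log R^*(\gamma,\epsilon)=O_A(L/\gamma)$. In particular, for the Laplace kernel, $\log R^*=\Theta(L/\gamma)$ whenever $\epsilon\le1/\log^2(1/\gamma)$.

The proof is in Appendix D. A kernel boosting step with stepsize $w_t$ moves the logit by at most $w_t$ in $\mathcal H$. Started from zero, it therefore needs $\sum_tw_t\ge\exp(c\gamma^{-1+\sqrt\epsilon}L)$ on the hard distribution.

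## 5 Related work

Błasiok et al. [4] related the smooth CE to the gain in loss from Lipschitz post-processing. Fujisawa and Futami [5] bounded the smooth CE of regularized kernel estimators, and noted that common RKHSs are not closed under post-processing. Our results quantify the cost of this lack of closure for the joint guarantee of [1].

Long and Servedio [6] showed that random label noise defeats convex potential boosters. Daniely, Linial and Shalev-Shwartz [7] proved exponential lower bounds for kernel methods that minimize a convex surrogate. Like them, we put unbalanced mass near the boundary and reduce to one variable. Both works restrict the training objective. We place no restriction on training, and a reliable predictor may have arbitrarily large cross-entropy.

By (1), our proofs also bound the degree of real polynomials that approximate majority with a gap when *both* an additive error and a failure probability are allowed. Existing lower bounds for majority concern uniform approximation [8], or exact agreement with high probability [9]. Neither kind covers this setting, and we know of no earlier tight bound for it. Our upper bound adapts the construction of Alman, Chan and Williams [10], who combined a probabilistic polynomial [11] on a subsample with a Chebyshev polynomial for a one-sided problem. Lemma 3 is a quantitative variant of the parity argument of Aspnes et al. [12].

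The restriction lemma is related in spirit to Gaussian results of Kelley and Meka [13]. Its proof uses the recent solution of the asymptotic Gotsman–Linial conjecture [14].

## 6 Conclusion and limitation

With any positive rate of label noise, a boosted model that is accurate and smoothly calibrated by itself must be exponentially larger than one that is post-processed. We determined the optimal tree depth and, for kernels such as the Laplace kernel, the logarithm of the optimal norm, up to constant factors at high precision.

Several gaps remain. The bounds on $\log N^*$ differ by a factor $\log(1/\gamma)$. At fixed precision, the exponent for trees lies between $1/7$ and $1/2$. The kernel lower bound uses a very high dimension. Finally, we do not treat two-layer networks, whose hidden units can learn to clip a linear separator.

## A Proofs of Section 3

### A.1 Proof of Lemma 1

Let $f=\sigma(g)$ and $\mathcal E=\{sg\le0\}$. The conditional error is $\eta$ off $\mathcal E$ and at least $1-\eta$ on it. Hence $\Pr(\mathcal E)\le\epsilon/(1-2\eta)$.

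Let $\tilde f(x)$ be a point of $\{1/2,f^*(x)\}$ nearest to $f(x)$. Define $h(v)=\pm\operatorname{dist}(v,\{\eta,1/2,1-\eta\})$, with signs $+,-,+,-$ on the four consecutive subintervals of $[0,1]$. This is an admissible test function. Off $\mathcal E$, the values $f$ and $f^*$ lie on the same side of $1/2$, so
$$h(f)(f^*-f)=|f-\tilde f|\,|f-f^*|\ge(f-\tilde f)^2.$$
On $\mathcal E$ we have $h(f)(f^*-f)\ge-1$ and $(f-\tilde f)^2\le1$. Therefore
$$\mathbb E(f-\tilde f)^2\le\epsilon+2\Pr(\mathcal E)=O_\eta(\epsilon).\tag{3}$$

As a function of $f\in(0,1)$, $q$ is smooth and equals $0,0,1$ at $\eta,1/2,1-\eta$. By (3) and Markov's inequality,
$$\Pr\big[\,|q-\mathbf 1\{\tilde f=1-\eta\}|>\delta\,\big]=O_\eta(\epsilon/\delta^2)=O_\eta(\epsilon^{3/4}).\tag{4}$$
Since $\tilde f=1-\eta$ implies $s=1$, this proves (a).

The tests $h=\pm1$ give $|\mathbb E(f^*-f)|\le\epsilon$. Together with (3),
$$(\tfrac12-\eta)\big(\Pr[s=1,\tilde f=\tfrac12]-\Pr[s=-1,\tilde f=\tfrac12]\big)=\mathbb E(f^*-\tilde f)=O_\eta(\sqrt\epsilon).$$
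Combining this with (4) proves (b). ∎

### A.2 Proof of Lemma 2

On the cube, the indicator of a nonempty leaf is a conjunction of literals on distinct variables. Its degree is the number of literals, which is at most the depth.

Put $m=4\log(2\Lambda N/\epsilon)$. A conjunction of more than $m$ literals holds with probability at most $\Lambda(3/4)^m\le\epsilon/(2N)$. Setting the values of all such leaves to zero changes $g$ with probability at most $\epsilon/2$. This changes the smooth CE by at most $\epsilon$ and the error by at most $\epsilon/2$. ∎

## B Proof of Theorem 1

### B.1 Upper bound

We use two known facts.

**Fact 1** ([11]; see [10, Fact 4.3]). For every threshold of the sum of $n$ bits and every $\beta\le1/2$, there is a random real polynomial of degree $O(\sqrt{n\log(1/\beta)})$ that, at each input, equals the threshold function with probability at least $1-\beta$.

**Fact 2** (Jackson's theorem followed by amplification; see [15]). For $\alpha,\beta\in(0,1/2]$, there is a polynomial $u$ of degree $O(\alpha^{-1}\log(1/\beta))$ with $|u|\le1$ on $[-1,1]$ and $|u(z)-\operatorname{sign}z|\le\beta$ for $\alpha\le|z|\le1$.

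Sample stumps independently according to their weights in $\phi$. Let $a$ be the average of $n_1=\lceil2\gamma^{-1}\log(16/\epsilon)\rceil$ of them, and $b$ the average of $n_2=\lceil8\gamma^{-2}\log(16/\epsilon)\rceil$ others.

Fact 1 with $\beta=\epsilon/8$ gives random polynomials $P_+,P_-$ in the first $n_1$ stumps for $\mathbf 1\{a>\sqrt\gamma\}$ and $\mathbf 1\{a<-\sqrt\gamma\}$. Take $u$ from Fact 2 with $\alpha=\sqrt\gamma/6$ and $\beta=\epsilon^2$, and set
$$g=K\Big[P_+-P_-+(1-P_+-P_-)\,u\Big(\frac b{3\sqrt\gamma}\Big)\Big].$$

Fix $x$ with $s(x)\phi(x)\ge\gamma$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon/2$ we have $|a-\phi|\le\sqrt\gamma$, $|b-\phi|\le\gamma/2$, and both $P_\pm$ are correct. On this event there are two cases.

- If $|a|>\sqrt\gamma$, then $a$ has the sign of $\phi$, and $g=Ks$.
- Otherwise $\gamma/2\le sb\le3\sqrt\gamma$, and $|g-Ks|\le K\epsilon^2$.

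We may assume $K\epsilon\le1$. By Fubini's theorem, some realization of $g$ satisfies (1).

This $g$ has degree at most $m=\lceil CL/\sqrt\gamma\rceil$ in $n_1+n_2$ stumps. Each multilinear monomial is a tree of depth at most $m$. The size is thus at most $2^m(e(n_1+n_2)/m)^m=\gamma^{-O(m)}$. ∎

### B.2 A trace inequality

Let $d$ be even, let $U$ be the uniform measure on $\{\pm1\}^d$, and put $S(x)=\frac12\sum_ix_i\in\mathbb Z$. Write $\pi_j=2^{-d}\sum_{i\le j}\binom di$.

**Lemma 3.** Let $P\ge0$ be a polynomial on the cube with $\deg P<d-2j$, and let $a\ge0$. Suppose that $P\ge1/2$ on a set $G$ where $S$ is even, and that $P\le a$ at every point outside a set $B$ at which $S$ is odd. Then
$$(U(G)-2a)\,\pi_j\le U(B).$$

*Proof.* Work in $\ell_2$ of the cube with counting measure. Let $\Pi$ project onto the polynomials of degree at most $j$, and let $\Pi_0$ project onto those that also vanish on $B$. The monomial basis shows that $\Pi(x,x)=\pi_j$. The difference $\Pi-\Pi_0$ is a projection of rank at most $|B|$. Hence
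$$0\le\Pi_0(x,x)\le\pi_j,\qquad\sum_{x\in G}\Pi_0(x,x)\ge|G|\pi_j-|B|.$$

The function $\Pi_0(x,x)$ is the sum of the squares of an orthonormal basis of the range of $\Pi_0$. So it has degree at most $2j$ and vanishes on $B$. Thus $P(x)\Pi_0(x,x)$ has degree below $d$ and is orthogonal to $(-1)^S=\pm\prod_ix_i$.

Its sums over even and odd $S$ are therefore equal. The first is at least $\frac12(|G|\pi_j-|B|)$, and the second is at most $a2^d\pi_j$. ∎

### B.3 Lower bound

We first treat polynomials, assuming only that $\epsilon\le2\gamma$ and that $\gamma$ is small.

**The distribution.** Put
$$k=\lfloor L/40\rfloor,\qquad d=2\lfloor k/(4\gamma)\rfloor,\qquad w=\sqrt{dL}.$$
Then $L\le d\le L/\epsilon$ and $w\ge L/(15\sqrt\gamma)$.

Set $s=1$ on $\{S\ge0\}$ and $s=-1$ on $\{S\le-k\}$. With probability $7/8$, draw $X$ uniformly from $\{S=0\}$. Otherwise draw it uniformly from $\{S\ge0\}\cup\{S\le-k\}$.

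The function $(k+\sum_ix_i)/(k+d)$ is a convex combination of stumps with margin $k/(k+d)\ge\gamma$. Since $U(S=0)\ge1/(2\sqrt d)$, the law of $X$ is at most $\Lambda U$ with $\Lambda=2\sqrt d\le1/\epsilon$.

Let $g$ be an $\epsilon$-reliable polynomial of degree $m$. By Lemma 1(a), the irregular points of the support have $U$-measure at most $8\epsilon^{2/3}$. By Lemma 1(b), $|q-1|>\delta$ on at most a quarter of $\{S=0\}$. So the set
$$G=\{x:\ S(x)=0,\ |q(x)-1|\le\delta,\ |q(-x)-1|\le\delta\}$$
has $U(G)\ge1/(4\sqrt d)$.

Let $B$ consist of the points with $|S|>w$, together with the points with $|S|>k$ for which $x$ or $-x$ is irregular. By Hoeffding's inequality,
$$U(B)\le2\epsilon^2+16\epsilon^{2/3}\le18\epsilon^{2/3}.$$
If $|S(x)|>k$ and $x\notin B$, one of $\pm x$ has clean label $-1$, and therefore
$$|q(x)q(-x)|\le2\delta.\tag{5}$$

**Removing the layers inside the margin.** Let $\ell$ be the least odd integer that is at least $w/(48k)$, and let $T_\ell$ be the Chebyshev polynomial. Define
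$$p(z)=\prod_{i=1}^k\Big(1-\frac{z^2}{i^2}\Big)\cdot\Big(\frac{T_\ell(z/w)}{\ell z/w}\Big)^{2k}.$$
This is a polynomial of degree $2k\ell\le w/24+4k$. It satisfies $p(0)=1$ and vanishes at $\pm1,\dots,\pm k$.

Since $k!\ge(k/e)^k$, the product has absolute value at most $(e\max\{1,|z|/k\})^{2k}$. Since $|T_\ell(\sin\vartheta)|=|\sin\ell\vartheta|$, the last factor is at most $\min\{1,48k/|z|\}^{2k}$ for $|z|\le w$. Hence
$$|p(z)|\le(48e)^{2k}\le\epsilon^{-1/4}\qquad(|z|\le w).\tag{6}$$

**Applying the trace inequality.** Let $P(x)=(q(x)q(-x))^{16}\,p(S(x))^2\ge0$. Then
$$\deg P\le64m+w/12+8k.$$
On $G$ we have $P\ge(1-\delta)^{32}\ge1/2$. If $S\ne0$ and $x\notin B$, then either $p(S)=0$, or (5) and (6) give $P\le2^{16}\epsilon^{3/2}\le\epsilon$.

Put $t=\lfloor w/12\rfloor\le d/8$, and suppose that $\deg P<2t$. Lemma 3 gives
$$\pi_{d/2-t}\le\frac{18\epsilon^{2/3}}{\frac14\sqrt{\epsilon/L}-2\epsilon}\le\epsilon^{1/7}.$$
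On the other hand, $\pi_{d/2-t}\ge\frac1{15}e^{-16t^2/d}$ for even $d$ and integers $0\le t\le d/8$ [16, Section 7.3]. This is at least $\epsilon^{1/9}/15$, a contradiction for small $\epsilon$.

Thus $\deg P\ge w/6-2$, and $64m\ge w/12-8k-2\ge w/24$. We conclude that $m\ge cL/\sqrt\gamma$.

**From polynomials to ensembles.** For $\epsilon\le\gamma$, use this construction at precision $2\epsilon$ and apply Lemma 2. The depth bound follows at once. For the size, we obtain $4\log(N/\epsilon^2)\ge cL/\sqrt\gamma$, which gives the claim for small $\gamma$. ∎

## C Proof of Theorem 2

### C.1 Sensitivity of polynomial threshold functions

**Fact 3** ([14]). If $F$ has degree at most $D$ on $\{\pm1\}^n$, then the average sensitivity $I$ of $\mathbf 1\{F\ge0\}$ is at most $8D\sqrt n$. Here $I$ is the expected number of coordinates whose flip changes the value at a uniform point.

Since [14] is recent, we include a proof. Neither the statement nor the method is ours.

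*Proof.* After adding a small constant, $F$ has no zeros. Let $V_k=\{\sqrt{|F|}\,v:\deg v\le k\}$, let $\Pi_k$ project onto $V_k\ominus V_{k-1}$, and put $M=\sum_k(k-n/2)\Pi_k$. Since $\Pi_k$ has rank $\binom nk$, we have $\|M\|_{HS}^2=n2^n/4$.

Multiplication $X_i$ by $x_i$ is self-adjoint and maps $V_k$ into $V_{k+1}$, so it is block tridiagonal. With the unitary $J=\sum_k\mathrm i^k\Pi_k$, this gives $[M,X_i]=(JX_iJ^*-J^*X_iJ)/(2\mathrm i)$, which has operator norm at most 1. Its entries are $M_{xy}(y_i-x_i)$. Hence $M_{xy}^2\le1/4$ for $x\ne y$, and
$$\sum_{x,y}\operatorname{dist}(x,y)M_{xy}^2\le n2^n/4=\sum_{x,y}M_{xy}^2.$$
The squared entries at distance at least two thus sum to at most $\sum_xM_{xx}^2$. It follows that
$$\sum_{\operatorname{dist}(x,y)=1}\big(\tfrac14-M_{xy}^2\big)\le2\sum_xM_{xx}^2.$$

Let $H$ be multiplication by $\operatorname{sign}(F)\prod_ix_i$. This function agrees at the two ends of every sensitive edge, so $2^nI\le2\|MH+HM\|_{HS}^2$.

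The weights $2^{-n}\|\Pi_kH\Pi_l\|_{HS}^2$ define a coupling of two centered binomial variables $A=k-n/2$ and $A'=n/2-l$, and the last inequality reads $I\le2\mathbb E(A-A')^2$. The weights vanish when $k+l+D<n$, by orthogonality to parity. Hence $A'-A\le D$. As $A$ and $A'$ have the same law,
$$\mathbb E(A-A')^2\le2\mathbb E\big|A'|A'|-A|A|\big|=4\mathbb E\big(A'|A'|-A|A|\big)_+\le4D\,\mathbb E(|A|+|A'|)\le4D\sqrt n.\qquad∎$$

The next lemma uses the random binning argument of Peres, as in [17].

**Lemma 4.** Let $(x_i,x_i')$ be i.i.d. pairs of signs with $\Pr(+,-)=\Pr(-,+)=p\le1/8$ and $\Pr(+,+),\Pr(-,-)\ge1/8$. If $\deg F\le D$, then
$$\Pr\big[\mathbf 1\{F(x)\ge0\}\ne\mathbf 1\{F(x')\ge0\}\big]\le32D\sqrt p.$$

*Proof.* Assume $p>0$ and let $n=\lfloor1/(8p)\rfloor\ge1/(16p)$. Treat the coordinates independently. Each goes into one of $n$ bins, with probability $2p$ per bin, and receives a uniform sign $\zeta_i$. Otherwise it is frozen, at the value $a\in\{\pm1\}$ with probability $\Pr(a,a)-(n-1)p\ge0$. These probabilities sum to one.

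Draw $\omega\in\{\pm1\}^n$ uniformly, and set $x_i=\zeta_i\omega_j$ for $i$ in bin $j$. Obtain $x'$ by flipping a uniformly chosen coordinate of $\omega$. Then $(x,x')$ has the required law. Given the bins, signs and frozen values, $F$ has degree at most $D$ in $\omega$. By Fact 3, the probability of a change is at most $8D/\sqrt n$. ∎

### C.2 The restriction lemma

Let $R\subseteq[d]$ contain each coordinate independently with probability $\rho\le1/4$, and let $z$ be uniform on $\{\pm1\}^d$. For a multilinear $v$, let $v_{R,z}(\tau)$ be its value at the point that equals $\tau$ on $R$ and $z$ elsewhere. This is a polynomial in $\tau$ of degree at most $\deg v$.

**Lemma 5.** If $\deg v\le m$, $|\tau|\le1/2$ and $a,b>0$, then
$$\Pr\big[|v_{R,z}(\tau)|>b\big]\le2\mu_{\rho\tau}(|v|>a)+2a^2/b^2+C(m^5\rho)^{1/4}.$$

*Proof.* We average over $R$ in many small steps. Assume $m\ge1$, and let $F$ be the multilinear polynomial that equals $v^2/b^2$ on the cube. It has degree at most $D=2m$ and is nonnegative on $[-1,1]^d$.

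Take independent variables $U_i$ uniform on $[0,1]$, and independent signs $\xi_i$ of mean $\tau$. Put $R_r=\{i:U_i\le r\}$ and $R=R_\rho$. Let $x$ equal $\xi$ on $R$ and $z$ elsewhere, so that $x\sim\mu_{\rho\tau}$. For $0\le r\le\rho$, let $y^r$ be $x$ with the coordinates in $R_r$ replaced by $\tau$. Define
$$Z_r=1+F(y^r),\qquad\Phi(r)=\mathbb E[1/Z_r].$$
By Jensen's inequality, $F(y^\rho)\ge v_{R,z}(\tau)^2/b^2$. Therefore
$$\Pr\big[|v_{R,z}(\tau)|>b\big]\le2(1-\Phi(\rho)),\qquad1-\Phi(0)\le\mu_{\rho\tau}(|v|>a)+a^2/b^2.$$
It remains to bound $\Phi(0)-\Phi(\rho)$.

Let $\kappa=1/(8D)$, $r'\le\rho$ and $r=(1-\kappa)r'$. Obtain $Z'$ from $Z_r$ by resampling $\xi$ on $R_{r'}\setminus R_r$. Given $R_r$, $R_{r'}$ and $x$ outside $R_{r'}$, the variables $Z_r$ and $Z'$ are i.i.d. with mean $Z_{r'}$. By Cauchy–Schwarz and $|1/Z_r-1/Z'|\le1$,
$$\Phi(r)-\Phi(r')=\mathbb E\Big[\frac{Z'}{Z_{r'}}\Big(\frac1{Z_r}-\frac1{Z'}\Big)\Big]\le\Big(\mathbb E\frac{Z_r^2}{Z_{r'}^2}\Big)^{1/2}\Big(\mathbb E\Big|\frac1{Z_r}-\frac1{Z'}\Big|\Big)^{1/2}.\tag{7}$$

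*The first factor.* Condition only on $R_{r'}$ and on $x$ outside it. Then $H=1+F$ is a positive polynomial of degree at most $D$ in the remaining signs, with $\|H\|_1=Z_{r'}$. Each of these signs is retained in $y^r$ independently with probability $\kappa$. In the orthonormal product basis,
$$\mathbb EZ_r^2=\sum_A\kappa^{|A|}\hat H(A)^2=\|\mathrm T_{\sqrt\kappa}H\|_2^2,$$
where $\mathrm T$ is the noise operator.

Both values of each sign have probability at least $1/4$. The general hypercontractivity theorem [18, Chapter 10] then gives, for $p>2$ and $\alpha^2\le1/(4(p-1))$,
$$\|\mathrm T_\alpha f\|_p\le\|f\|_2,\qquad\|\mathrm T_\alpha f\|_2\le\|f\|_{p/(p-1)}.$$
With $p=4$ we get $\|H\|_4\le12^{D/2}\|H\|_2$. Since $\|H\|_2\le\|H\|_1^{1/3}\|H\|_4^{2/3}$, it follows that $\|H\|_2\le12^D\|H\|_1$. With $p=2D+1$ and Hölder's inequality,
$$\|\mathrm T_{\sqrt\kappa}H\|_2\le\|H\|_1^{1-2/p}\|H\|_2^{2/p}\le12\|H\|_1.$$
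So the first factor in (7) is at most 12.

*The second factor.* Condition only on $R_r$. Outside $R_r$, the original and resampled signs satisfy the hypothesis of Lemma 4 with $p\le\kappa r'$. Apply it to $1+F-1/u$ and integrate over $u\in(0,1)$. This gives
$$\mathbb E|1/Z_r-1/Z'|\le32D\sqrt{\kappa r'}\le12\sqrt{Dr'}.$$

Thus (7) is at most $42(Dr')^{1/4}$. Sum over $r'=\rho(1-\kappa)^j$ for $j\ge0$. Since $\sum_j(1-\kappa)^{j/4}\le4/\kappa$ and $\Phi(r)\to\Phi(0)$ as $r\to0$, we obtain $\Phi(0)-\Phi(\rho)\le C(D^5\rho)^{1/4}$. ∎

### C.3 A univariate estimate

For $E\subset(0,\infty)$, write $\lambda(E)=\int_Ed\tau/\tau$.

**Fact 4** (Beurling; [19, Lemma 5.2] with $r_1=0$). Let $H$ be holomorphic near $\{|z|\le r\}$, and let $0<\beta<|H(0)|$. Suppose that $\min_{|z|=t}|H(z)|\le\beta$ for all $t$ in a set $E\subset(0,r)$. Then
$$\log\frac{\max_{|z|=r}|H(z)|}\beta\ge\frac12e^{\lambda(E)/2}\log\frac{|H(0)|}\beta.$$

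**Lemma 6.** Suppose that $|Q(0)|\ge3/4$ and that $|Q(\tau)Q(-\tau)|\le\beta\le1/8$ on a set $E$ with $1\le\lambda(E)<\infty$.

(a) If $E\subset(0,r]$ and $Q$ is holomorphic near $\{|z|\le r\}$, then
$$\max_{|z|=r}\ \log\frac{|Q(z)Q(-z)|}\beta\ge\frac12e^{\lambda(E)}\log\frac1{2\beta}.$$

(b) If $Q$ is a polynomial, then $\deg Q\ge c\,e^{\lambda(E)}$.

*Proof.* For (a), write $Q(z)Q(-z)=H(z^2)$ and apply Fact 4. Squaring doubles $\lambda(E)$.

For (b), choose $r$ so that $E'=E\cap[r,\infty)$ has $\lambda(E')=1$. For a root $\zeta$ of $Q(z)Q(-z)$, for $|z|=r$ and for $\tau\in E'$,
$$\frac{|z-\zeta|}{|\tau-\zeta|}\le\frac{\tau+|\zeta|}{\big|\tau-|\zeta|\big|}.$$
Take logarithms, sum over the roots, and integrate over $E'$ against $d\tau/\tau$. Since $\int_0^\infty\log\frac{u+1}{|u-1|}\frac{du}u=\pi^2/2$, we get
$$\log(|Q(z)Q(-z)|/\beta)\le\pi^2\deg Q\qquad(|z|=r).$$
The argument for (a), applied to $E\setminus E'$, bounds the maximum of the left side below by $\frac12e^{\lambda(E)-1}\log4$. ∎

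### C.4 Completion of the proof

Fix $\epsilon$ small enough in terms of $\eta$, and let $\gamma\to0$. Put $\rho=\gamma^{3/4}$, and let $\tau$ have density proportional to $1/\tau$ on $[8\gamma^{1/4},1/2]$.

**The distribution.** Let $t=0$ with probability $7/8$, and $t=\rho\tau$ or $t=-\rho\tau$ with probability $1/16$ each. Draw $X$ from $\mu_t$ conditioned on $|\bar x-t|\le\gamma$, where $\bar x$ is the mean of the coordinates. Take $d$ so large that this event has $\mu_t$-probability at least $1-\epsilon$ for every $t$.

Set $s=-1$ exactly when $t<0$. Then $\bar x\ge-\gamma$ when $s=1$, and $\bar x\le-7\gamma$ when $s=-1$. So $s$ is a function of $x$, and $(\bar x+4\gamma)/(1+4\gamma)$ verifies Assumption 1. Lemma 2 applies with $\Lambda=2$.

**Reduction to one variable.** Suppose that $g$ is an $\epsilon$-reliable polynomial of degree at most $\gamma^{-1/7}$. Removing the conditioning costs at most $\epsilon$, so Lemma 1 gives
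$$\mu_0(|q-1|>\delta)\le\tfrac1{10},\qquad\mathbb E_\tau\,\mu_{-\rho\tau}(|q|>\delta)\le17\epsilon^{2/3},\qquad\mathbb E_\tau\,\mu_{\rho\tau}(|q|>2)\le17\epsilon^{2/3}.$$

Let $Q=q_{R,z}$. The last term in Lemma 5 is $o(1)$, because $3/4>5/7$. Applying that lemma to $q-1$ and to $q$ gives
$$\begin{aligned}
\Pr_{R,z}\big[|Q(0)-1|>\tfrac14\big]&\le\tfrac15+32\delta^2+o(1),\\
\Pr_{R,z,\tau}\big[|Q(-\tau)|>\delta^{1/2}\big]&\le34\epsilon^{2/3}+2\delta+o(1),\\
\Pr_{R,z,\tau}\big[|Q(\tau)|>\delta^{-1/4}\big]&\le34\epsilon^{2/3}+8\delta^{1/2}+o(1).
\end{aligned}$$
For small $\epsilon$ and $\gamma$, the first bound is at most $1/4$, and the other two sum to at most $1/8$.

By Markov's inequality, some $(R,z)$ satisfies both $Q(0)\ge3/4$ and $|Q(\tau)Q(-\tau)|\le\delta^{1/4}\le1/8$ on a set $E$ of $\tau$-probability at least $3/4$. This set has
$$\lambda(E)\ge\tfrac34\log\frac1{16\gamma^{1/4}}.$$
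Lemma 6(b) yields $2\gamma^{-1/7}\ge\deg Q\ge c\gamma^{-3/16}$, which is false for small $\gamma$.

So every $\epsilon$-reliable polynomial has degree above $\gamma^{-1/7}$. Lemma 2 with $\epsilon_1=\epsilon/2$ gives both claims. ∎

## D Proof of Theorem 3

### D.1 Lower bound

Put $B=\exp(\gamma^{-1+\sqrt\epsilon}L/2048)$ and take $d\ge B^2/\epsilon^3$. Let $\tau$ have density proportional to $1/\tau$ on $[4\gamma,1/2]$. Let $t=0$ with probability $7/8$, and $t=\pm\tau$ with probability $1/16$ each. With $i$ uniform on $[d]$, set
$$X=x(t,i)=te_0+\sqrt{1-t^2}\,e_i\in\mathbb R^{d+1},$$
and let $s=-1$ exactly when $t<0$. The function $(x_0+2\gamma)/\sqrt2$ verifies Assumption 2.

Suppose that $g$ is $\epsilon$-reliable and $\|g\|_{\mathcal H}\le B$. Write $g=\langle W,\Psi(\cdot)\rangle$, where $\Psi(x)=\bigoplus_j\sqrt{a_j}\,x^{\otimes j}$ and $\|W\|\le B$. By Cauchy–Schwarz, the power series $G(t)=\langle W,\Psi(te_0)\rangle$ is holomorphic and bounded by $B$ on the unit disc.

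For fixed real $t$, the vectors $\Psi(x(t,i))-\Psi(te_0)$ have norm at most one. They are mutually orthogonal, because for $i\ne i'$ the four inner products in the expansion all equal $\sum_ja_jt^{2j}$. Bessel's inequality gives $\mathbb E(g(X)-G(t))^2\le B^2/d$. Hence $|g(X)-G(t)|\le\epsilon$ with probability at least $1-\epsilon$.

Let $Q=G(G+K)/(2K^2)$. At a regular point $g=O_\eta(1)$, so there $|g-G|\le\epsilon$ implies $|q-Q|\le\delta$. Lemma 1(b) now gives $|Q(0)-1|\le2\delta$. Lemma 1(a) gives $|Q(-\tau)|\le2\delta$ and $|Q(\tau)|\le2$, outside a set of $\tau$-probability at most $16(\epsilon^{2/3}+\epsilon)\le\sqrt\epsilon$.

Apply Lemma 6(a) with $r=1/2$, $\beta=4\delta$ and $\lambda(E)\ge(1-\sqrt\epsilon)\log\frac1{8\gamma}$. For small $\epsilon$ we have $\log\frac1{2\beta}\ge L/16$, and so
$$4\log(1+B/K)+\frac L8\ge\frac{\gamma^{-1+\sqrt\epsilon}L}{256}.$$
The left side is at most $\gamma^{-1+\sqrt\epsilon}L/512+L$. This is a contradiction for small $\gamma$.

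### D.2 Upper bound

We follow the approach of [20]. Take $u$ from Fact 2 with $\alpha=\gamma/2$ and $\beta=\epsilon^2$, so that its degree is $D=O(L/\gamma)$. Since $|\phi|\le2$, the function $g=Ku(\phi/2)$ satisfies (1).

Since $|u|\le1$ on $[-1,1]$, the absolute values of its coefficients sum to $e^{O(D)}$. The same holds for $g/K$ as a polynomial in $\theta\cdot x$. Finally, $\|(\theta\cdot x)^j\|_{\mathcal H}\le a_j^{-1/2}\le A^{(j+1)/2}$. Hence $\log\|g\|_{\mathcal H}=O_A(L/\gamma)$.

The Laplace kernel equals $e^{-\sqrt2}\exp\big(\sqrt2\,(1-\sqrt{1-x\cdot x'})\big)$. The series $1-\sqrt{1-u}$ has positive coefficients of order $j^{-3/2}$ for $j\ge1$, so the condition on $a_j$ holds. For $\epsilon\le1/\log^2(1/\gamma)$ we have $\gamma^{\sqrt\epsilon}\ge1/e$, and the two bounds match. ∎
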